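\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\indc}{\mathbf{1}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calE}{\mathcal{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Tradeoff between $\ell^0$ and $\ell^1$ Controls in Approximation by ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well a ReLU network with $L$ hidden layers and unit $\ell^1$ path norm can be approximated by a network with $N$ nonzero parameters and path norm at most $V$. For each fixed $L$, the worst $L^2$ error over all widths, input dimensions, and input distributions on the cube has order $(\log N\log\log N)^{L/2}N^{-1/2+\Theta(V^{-1/L})}$. In particular, the exact order without a norm constraint is $\sqrt{(\log N\log\log N)^L/N}$, and it is attained if and only if $V$ is at least of order $(\log N)^L$. The lower bound holds for approximants of any architecture. For one hidden layer we also find the exact exponent for every bound $V$ on the outer $\ell^1$ norm. It is the step function $J/(2J+2)$ with $J=\lfloor (V+1)/2\rfloor$, so the rate $N^{-1/4}$ of Klusowski and Barron is optimal precisely for $1\le V<3$. The constructions use multilevel sampling with thresholded units. The lower bounds separate a perturbation of the input law into a part that few coordinates cannot detect and a part to which small weights cannot respond.
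\end{abstract}

\section{Introduction}

A ReLU network of depth $0$ on $D=[-1,1]^d$ is an affine function $t+a\cdot x$. A network of depth $L\ge1$, that is, with $L$ hidden layers, is an expression
\begin{equation}\label{eq:net}
g(x)=t+\sum_{k=1}^m b_k\,(h_k(x))_+,
\end{equation}
where the $h_k$ are networks of depth $L-1$. Its \emph{size} $N(g)$ is the total number of nonzero weights and biases in the expression. Its \emph{variation}, or path norm, is $V(g)=|t|+\|a\|_1$ at depth $0$ and $V(g)=|t|+\sum_k|b_k|V(h_k)$ in \eqref{eq:net}. These are the $\ell^0$ and $\ell^1$ controls of the title. Let $\calF_L$ be the class of functions computed by depth $L$ networks of variation at most one, with any number of units.

In high-dimensional estimation the two controls have different roles. Variation bounds the Rademacher complexity and the statistical risk, with no dependence on the width and only logarithmic dependence on $d$ \cite{NTS,GRS,BK19}. Size bounds the cost of storing and evaluating a network, and the number of inputs that must be measured. For linear combinations, the Maurey--Jones--Barron method \cite{Pisier,Jones,Barron} turns the first control into the second: $N$ terms give error $N^{-1/2}$ with no increase in $\ell^1$ norm. Applied to \eqref{eq:net}, however, it limits only the number of outer units, each of which may still be arbitrarily large. This leaves three questions.
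\begin{itemize}
\item How many nonzero parameters, counted over all layers, are needed to approximate a member of $\calF_L$?
\item Must the $\ell^1$ norm grow in exchange for this sparsity, and by how much?
\item Can a different architecture or activation function do better?
\end{itemize}

Our starting point is the work of Klusowski and Barron \cite{KB}. They showed by two-stage sampling \cite[Theorem 5]{KB} that, for one hidden layer, $m$ units with $m_0$ nonzero inner weights apiece achieve error $(1/m+1/m_0)^{1/2}$, with no increase in $\ell^1$ norm. In terms of $N=mm_0$, this is $N^{-1/4}$. For the squared ReLU their rate is $N^{-1/3}$. Their bounds on the number of \emph{units} in fixed dimension have since been improved to the optimal exponent for the variation class \cite{SX,Siegel}, but those results do not control inner sparsity. For deep networks, \cite{BK18} samples paths and obtains bounds in terms of a composite of subnetwork variations. Iterating two-stage sampling through the layers is nested Monte Carlo, whose rate is $N^{-1/(2L+2)}$ \cite{Rainforth}.

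Nested sampling can be accelerated by the multilevel method of Heinrich and Giles \cite{Heinrich,Giles08}. With Lipschitz nonlinearities and fixed depth, Syed and Wang \cite{SW} reach accuracy $\epsilon$ at cost $\epsilon^{-2-\delta}$ for any $\delta>0$; see also \cite{SWB}. Daniely and Granot \cite{DG} use a similar telescoping scheme to bound the description length of networks with one hidden layer. The idea that multilevel sampling brings the exponent close to $1/2$ is due to these works. We add the exact logarithmic factors, the dependence on the $\ell^1$ norm, and the matching lower bounds.

Define
\[
\calE_L(N,V)=\sup_{d,\,P,\,f\in\calF_L}\ \inf\big\{\|f-g\|_{L^2(P)}:\ g\text{ of depth }L,\ N(g)\le N,\ V(g)\le V\big\},
\]
where $P$ ranges over probability measures on $D$. In Section~\ref{sec:deep} we prove that, for all $N\ge16$ and $1\le V\le\infty$,
\begin{equation}\label{eq:main}
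c_L\,N^{c_LV^{-1/L}}\ \le\ \frac{\calE_L(N,V)}{\sqrt{(\log N\log\log N)^L/N}}\ \le\ C_L\,N^{C_LV^{-1/L}},
\end{equation}
with positive constants depending only on $L$. Thus the number of nonzero parameters needed for accuracy $\epsilon$ has exact order
\[
\epsilon^{-2}\big(\log(1/\epsilon)\log\log(1/\epsilon)\big)^L.
\]
This order is attainable if and only if the variation may grow like $(\log N)^L$. A large fixed bound $V$ lowers the exponent $1/2$ by an amount of order $V^{-1/L}$. Additional layers, shared units, and other $1$-Lipschitz activation functions do not affect the lower bound.

The two constants in the exponents of \eqref{eq:main} are not equal. In Section~\ref{sec:shallow} we return to the model of \cite{KB} and find the exact exponent for every bound on the outer $\ell^1$ norm. We also show that the logarithms disappear for the squared ReLU, under the spectral condition of \cite{KB}, and for independent inputs.

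Throughout, $a(j)$ is the $j$-th component of a vector $a$, and logarithms are natural unless a base is shown. A linear combination of depth $L$ networks is again one, and size and variation are subadditive.

\section{$L^2$ approximation at any depth with bounded $\ell^0$ and $\ell^1$ norm}\label{sec:deep}

\subsection{Positive results}

\begin{theorem}\label{thm:upper}
For each $L\ge1$ there is a constant $C_L$ with the following property. Let $f\in\calF_L$, let $P$ be a probability measure on $D$, and let $N\ge16$ and $1\le V\le\infty$. There exists a depth $L$ network $g$ with $N(g)\le N$ and $V(g)\le V$ such that
\[
\|f-g\|_{L^2(P)}\le C_L(\log N\log\log N)^{L/2}\,N^{-1/2+C_LV^{-1/L}}.
\]
\end{theorem}

We write each unit as a telescoping sum over levels of accuracy, comparing a fine estimate with the average of the coarse estimates from which it is built. This is the antithetic coupling of multilevel Monte Carlo \cite{BHR,Giles15}. If the ReLU itself were used at each level, then all levels would be noisy at an input near the kink. We use instead a one-sided version of the firm threshold of \cite{GB}, placed above the noise of the level. At any given input, only five levels then create appreciable new noise.

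Fix integers $q\ge2$ and $n\ge0$, and let $\Phi(y)=e^y-1$. For $A\ge1$ put $u_\ell=Aq^{-\ell}$. We say that random networks $G_0,\dots,G_n$ of a common depth, each taking finitely many values, form an \emph{$A$-expansion} of $h$ if, for every $x\in D$,
\begin{align}
\Big|h(x)-\sum_{j\le\ell}\E G_j(x)\Big|&\le u_\ell\qquad(0\le\ell\le n),\label{eq:bias}\\
\sum_{\ell=0}^n\E\,\Phi\Big(\frac{|G_\ell(x)|}{qu_\ell}\Big)&\le1.\label{eq:orlicz}
\end{align}
Given an integer $B\ge1$, let $Z_\ell$ be the sum over $0\le j\le\ell$ of the average of $Bq^{2(\ell-j+1)}$ copies of $G_j$, all copies being independent.

\begin{lemma}\label{lmm:tail}
For every $x\in D$, the variable $X_\ell=|Z_\ell(x)-h(x)|/u_\ell$ satisfies $\E e^{BX_\ell}\le2e^{2B}$. Consequently, $\E X_\ell\le3$ and $\E[e^{X_\ell}\indc\{X_\ell>3\}]\le2e^{3-B}$.
\end{lemma}

\begin{proof}
Put $Y_j=G_j(x)/(qu_j)$ and $\theta_j=q^{-(\ell-j+1)}$. The variable $W=B(Z_\ell(x)-\E Z_\ell(x))/u_\ell$ is the sum over $j\le \ell$ of $B\theta_j^{-2}$ independent copies of $\theta_j(Y_j-\E Y_j)$. For $|\theta|\le1$,
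\[
\log\E e^{\theta(Y_j-\E Y_j)}\le\E[e^{\theta Y_j}-1-\theta Y_j]\le\theta^2\,\E\Phi(|Y_j|).
\]
Hence $\E e^{\pm W}\le e^B$ by \eqref{eq:orlicz}. Since $BX_\ell\le|W|+B$ by \eqref{eq:bias}, the first claim follows. The others follow from Jensen's inequality and from $e^y\indc\{y>3\}\le e^{By-3(B-1)}$.
\end{proof}

\begin{lemma}\label{lmm:expand}
Let $B\ge4+\log(n+1)$ be an integer. Every $f\in\calF_r$ has a $200^r$-expansion by depth $r$ networks such that
\begin{align*}
\sum_{\ell=0}^nq^{-2\ell}\max N(G_\ell)&\le\sigma_r\triangleq\big(12Bq^2(n+1)\big)^r,\\
\sum_{\ell=0}^n\max V(G_\ell)&\le\omega_r\triangleq\big(200(n+1)\big)^r,
\end{align*}
where the maxima are over realizations.
\end{lemma}

\begin{proof}
A function in $\calF_0$ is the mean of a random element $G_0$ of $\{0,\pm1,\pm x(1),\dots,\pm x(d)\}$. Take $G_\ell=0$ for $\ell\ge1$. Since $\Phi(1/2)<1$, this settles $r=0$.

Now let $r\ge1$. We first expand $(h)_+$ for $h\in\calF_{r-1}$. Let $G_\ell$, $Z_\ell$, and $u_\ell$ belong to the expansion of $h$ given by induction, with $A=200^{r-1}$. Define
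\[
S_\ell(z)=2(z-4u_\ell)_+-(z-8u_\ell)_+.
\]
This function is nonnegative, vanishes for $z\le4u_\ell$, equals $z$ for $z\ge8u_\ell$, and satisfies $0\le(z)_+-S_\ell(z)\le4u_\ell$. For $\ell\ge1$, grouping the copies in $Z_\ell$ gives
\[
Z_\ell=\overline G_\ell+q^{-2}\sum_{i=1}^{q^2}Z_{\ell-1}^{(i)},
\]
where $\overline G_\ell$ is an average of copies of $G_\ell$ and each $Z_{\ell-1}^{(i)}$ has the law of $Z_{\ell-1}$. Set
\[
H_\ell=S_\ell(Z_\ell)-q^{-2}\sum_{i=1}^{q^2}S_{\ell-1}(Z_{\ell-1}^{(i)}).
\]
Here and below, terms with index $\ell-1$ are omitted when $\ell=0$. Each $H_\ell$ is a depth $r$ network. The means telescope, so Lemma~\ref{lmm:tail} gives
\[
\Big|(h)_+-\sum_{j\le\ell}\E H_j\Big|=|(h)_+-\E S_\ell(Z_\ell)|\le(4+\E X_\ell)u_\ell\le7u_\ell.
\]
This is \eqref{eq:bias} for $(h)_+$, with $200A$ in place of $A$.

To check \eqref{eq:orlicz}, fix $x$, and call $\ell$ \emph{critical} if $u_\ell<h(x)<11qu_\ell$. At most five levels are critical, because $q^4>11$. Fix $\ell$, put $\chi=\indc\{h(x)>u_\ell\}$, and write $\Delta_k=S_k(Z_k)-\chi Z_k$ for $k\in\{\ell-1,\ell\}$. Then
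\begin{equation}\label{eq:split}
H_\ell=\chi\overline G_\ell+\Delta_\ell-q^{-2}\sum_i\Delta_{\ell-1}^{(i)}.
\end{equation}
If $\chi=0$, then $Z_k\le(1+X_k)u_k$. So $|\Delta_k|\le(1+X_k)u_k$, and $\Delta_k=0$ when $X_k\le3$. If $\chi=1$, then $Z_k\ge-X_ku_k$, and so $|\Delta_k|\le(4+X_k)u_k$. If moreover $\ell$ is not critical and $X_k\le3$, then $Z_k\ge8u_k$ and again $\Delta_k=0$. In all cases, Lemma~\ref{lmm:tail} yields
\[
\E\,\Phi\Big(\frac{|\Delta_k|}{7u_k}\Big)\le2\cdot\indc\{\ell\text{ is critical}\}+2e^{3-B}.
\]
The right side sums over $\ell$ to at most $11$. By \eqref{eq:split} and the convexity of $\Phi$,
\[
\sum_{\ell=0}^n\E\,\Phi\Big(\frac{|H_\ell|}{21qu_\ell}\Big)\le\frac{1+11+11}{3}<8.
\]
As $\Phi(y/8)\le\Phi(y)/8$ and $8\cdot21\le200$, the $H_\ell$ form a $200^r$-expansion of $(h)_+$.

Next, $N(Z_\ell)\le Bq^{2\ell+2}\sigma_{r-1}$ and $V(Z_\ell)\le\omega_{r-1}$. Also $N(S_\ell(Z))\le2N(Z)+4$ and $V(S_\ell(Z))\le3V(Z)+16u_\ell$. Since $u_\ell\le A\le\omega_{r-1}$, we obtain
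\begin{equation}\label{eq:cost}
N(H_\ell)\le12Bq^{2\ell+2}\sigma_{r-1},\qquad V(H_\ell)\le38\,\omega_{r-1}.
\end{equation}

Finally, by positive homogeneity, $f\in\calF_r$ is a convex combination of the constants $0,\pm1$ and of functions $\pm(h)_+$ with $h\in\calF_{r-1}$. The constants have trivial expansions, as for $r=0$. Choose one term at random according to the convex weights and use its expansion. Such mixing preserves \eqref{eq:bias}, \eqref{eq:orlicz}, and \eqref{eq:cost}. Summing over the $n+1$ levels completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Since $|f|\le1$, the choice $g=0$ suffices if $V^{1/L}<200$ and $C_L\ge100$. Otherwise put
\begin{gather*}
J=\big\lfloor\min\{V^{1/L}/200,\ \log N\}\big\rfloor,\qquad q=\lceil N^{1/J}\rceil,\\
B=\lceil4+\log J\rceil,\qquad K=q^2(12Bq^2J)^L.
\end{gather*}
If $K>N$, take $g=0$, whose error is at most $\sqrt{K/N}$. If not, let $n\ge0$ be the largest integer with $Kq^{2n}\le N$. Then $n+1\le J$, because $q^{2n+2}\le N\le q^J$. Take the expansion of $f$ from Lemma~\ref{lmm:expand}, and let $g$ be the corresponding $Z_n$, formed this time with $1$ in place of $B$. Every realization satisfies
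\[
N(g)\le q^{2n+2}\sigma_L\le N,\qquad V(g)\le(200J)^L\le V.
\]
Lemma~\ref{lmm:tail} gives $\E X_n^2\le\E e^{X_n}<16$ at every $x$. Integrating with respect to $P$, we find a realization with
\[
\|f-g\|_{L^2(P)}\le4\cdot200^Lq^{-n}\le4\cdot200^L\,q\sqrt{K/N}.
\]
It remains to note that $q\sqrt K=q^{L+2}(12BJ)^{L/2}$, that $BJ\le6\log N\log\log N$, and that $q\le2\max\{e^2,N^{400V^{-1/L}}\}$.
\end{proof}

\begin{remark}
The random network $g$ is generated from the weights of $f$ without reference to $P$. The exponential moment in Lemma~\ref{lmm:tail} gives the same bound in $L^p(P)$ for every finite $p$, with an extra factor depending on $p$.
\end{remark}

\subsection{Lower bounds}

For $w\in[0,\infty)^d$, call a function $g$ \emph{$w$-Lipschitz} if
\[
|g(x)-g(y)|\le\sum_jw(j)\,|x(j)-y(j)|.
\]
A network of size $N$ and variation $V$ has this property with $\|w\|_0\le N$ and $\|w\|_1\le V$. Indeed, take $w(j)$ to be the sum, over paths from input $j$ to the output, of the products of absolute weights. The same holds on any acyclic graph with any $1$-Lipschitz activation functions. The next theorem therefore contains the left side of \eqref{eq:main}.

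\begin{theorem}\label{thm:lower}
For each $L\ge1$ there is $c_L>0$ with the following property. Given $N\ge16$ and $1\le V\le\infty$, there are $d$, a probability measure $P$ on $\{-1,1\}^d$, and $f\in\calF_L$ such that
\[
\|f-g\|_{L^2(P)}\ge c_L(\log N\log\log N)^{L/2}\,N^{-1/2+c_LV^{-1/L}}
\]
for every $w$-Lipschitz function $g$ on $\{-1,1\}^d$ with $\|w\|_0\le N$ and $\|w\|_1\le V$.
\end{theorem}

For $V=\infty$, this covers every function of $N$ coordinates. The proof uses Le Cam's two-point method. The difficulty of estimating a mean absolute value from noisy data is familiar from \cite{LNS,CL}. Here the approximant decides how many coordinates to spend on each unit, so we must hide a signal at all scales and in all layers at once.

Fix integers $n\ge2$ and $m\ge1$. We define numbers $\tau_r$, laws $Q^r_\theta$ on $\{-1,1\}^{m^{r+1}}$ for $|\theta|\le\tau_r$, and depth $r$ networks $h_r$. Let $\tau_0=1$, let $Q^0_\theta$ be the law of $m$ independent signs with mean $\theta$, and let $h_0$ be their average. At stage $r\ge1$ put
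\[
\delta_\ell=2^{-\ell}\tau_{r-1}\quad(1\le\ell\le n),\qquad\tau_r=\frac{\delta_n^2}{4n^r}.
\]
Let $\mu_\theta$ place mass $\frac1{4n}+\frac{\theta}{n\delta_\ell}$ at each of the points $\pm\delta_\ell$ and its remaining mass at $0$. This is a probability measure because $\tau_r\le\delta_n/4$. It satisfies
\[
\int(z)_+\,d\mu_\theta(z)=t_r+\theta,\qquad t_r\triangleq\frac1{4n}\sum_\ell\delta_\ell\le\frac{\tau_{r-1}}8.
\]
Under $Q^r_\theta$, the input consists of $m$ independent blocks $x_1,\dots,x_m$. Each is generated by drawing $z_i$ from $\mu_\theta$ and then $x_i$ from $Q^{r-1}_{z_i}$. Set
\[
h_r(x)=\frac1m\sum_{i=1}^m(h_{r-1}(x_i))_+-t_r.
\]
Then $V(h_r)\le1+t_1+\dots+t_r\le2$. Comparing $h_r$ with $m^{-1}\sum_i(z_i)_+-t_r$, which has mean $\theta$ and variance at most $1/m$, shows by induction that
\begin{equation}\label{eq:concentrate}
\|h_r-\theta\|_{L^2(Q^r_\theta)}\le(r+1)/\sqrt m.
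\end{equation}

In the next two lemmas, $S$ is a set of coordinates and all laws are replaced by their marginals on $S$. The first lemma says that each layer multiplies the information about $\theta$ by at most
\[
\rho\triangleq\frac{512}{n\log n}.
\]

\begin{lemma}\label{lmm:info}
The density of $Q^r_\theta$ with respect to $Q^r_0$ has the form $\prod_i(1+\theta\xi_i)$. Here the $\xi_i$ do not depend on $\theta$, and under $Q^r_0$ they are independent and centered, with $\sum_i\E\xi_i^2\le\rho^r|S|$. In particular, $1+\chi^2(Q^r_\theta\,\|\,Q^r_0)\le\exp(\theta^2\rho^r|S|)$.
\end{lemma}

\begin{proof}
For $r=0$, take the $\xi_i$ to be the coordinates in $S$. For $r\ge1$, consider a block whose intersection $S_i$ with $S$ is nonempty. Put $I=\rho^{r-1}|S_i|$, and let $\E_0$ denote expectation under $Q^{r-1}_0$. Let $D_\ell$ be the density of $\frac12(Q^{r-1}_{\delta_\ell}+Q^{r-1}_{-\delta_\ell})$ with respect to $Q^{r-1}_0$. The law of the block has density $p+\theta Y$, where
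\[
p=\frac12+\frac1{2n}\sum_\ell D_\ell,\qquad Y=\sum_\ell c_\ell(D_\ell-1),\qquad c_\ell=\frac2{n\delta_\ell}.
\]
So we take $\xi_i=Y/p$. Under $Q^r_0$ it is centered and has second moment $\|Y\|_*^2\triangleq\E_0[Y^2/p]$.

Put $\lambda_\ell=\delta_\ell^2I$. If $v_j$ are the second moments supplied by the induction hypothesis, then $\sum_jv_j\le I$ and
\[
\E_0D_\ell^2=\frac12\prod_j(1+\delta_\ell^2v_j)+\frac12\prod_j(1-\delta_\ell^2v_j)\le\cosh\lambda_\ell,
\]
since the $k$-th elementary symmetric function of the $v_j$ is at most $I^k/k!$. The inequalities $p\ge1/2$ and $p\ge(1+D_\ell)/(2n)$ give, respectively,
\[
\|D_\ell-1\|_*^2\le2(\cosh\lambda_\ell-1)\le\lambda_\ell^2e^{\lambda_\ell},\qquad\|D_\ell-1\|_*^2\le2n\,\E_0(1+D_\ell)=4n.
\]
Let $\lambda_*=\frac12\log n$, and note that $\lambda_*\le n^{1/4}$. Use the first bound when $\lambda_\ell\le\lambda_*$ and the second otherwise. Since $c_\ell=(2/n)\sqrt{I/\lambda_\ell}$, the result is
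\begin{equation}\label{eq:envelope}
c_\ell\|D_\ell-1\|_*\le\beta\min\Big\{\frac{\lambda_\ell}{\lambda_*},\frac{\lambda_*}{\lambda_\ell}\Big\}^{1/2},\qquad\beta\triangleq4\sqrt{\frac I{n\lambda_*}}.
\end{equation}
Consecutive $\lambda_\ell$ differ by a factor of four. Summing two geometric series gives $\|Y\|_*\le4\beta=\sqrt{\rho I}$. Squaring and adding over the blocks completes the proof.
\end{proof}

By \eqref{eq:envelope}, nearly all the information in a block comes from a few of its $n$ scales. The next lemma removes that information by modifying the law only at those scales, in every layer. For $w$ supported on $S$, define the transport distance
\[
d_w(Q,Q')=\sup\{\E_Qg-\E_{Q'}g:\ g\text{ is $w$-Lipschitz}\}.
\]
It is subadditive over products of probability measures. To see this, change one factor at a time, and note that integrating out the other blocks preserves the Lipschitz condition.

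\begin{lemma}\label{lmm:transport}
There are constants $K_r\ge1$, depending only on $r$, with the following property. For $R\ge1$, $|\theta|\le\tau_r$, and $w$ supported on $S$, there is a probability measure $\overline Q_\theta$ on $\{-1,1\}^S$ such that
\begin{align}
1+\chi^2(\overline Q_\theta\,\|\,Q^r_0)&\le\exp(\theta^2\rho^r|S|/R),\label{eq:chi}\\
d_w(Q^r_\theta,\overline Q_\theta)&\le K_r\,|\theta|\,\|w\|_1\Big(\frac{\log(2R)}n\Big)^r.\label{eq:dw}
\end{align}
\end{lemma}

\begin{proof}
For $r=0$ take $\overline Q_\theta=Q^0_0$ and $K_0=1$. Shifting the mean of the $j$-th sign by $\theta$ changes the mean of $g$ by at most $|\theta|w(j)$.

For $r\ge1$, work in one block, with the notation of the preceding proof. Let $W_i$ be the sum of $w$ over the block. Put $T=4R$ and
\[
\Gamma=\{\ell:\ 1/T\le\lambda_\ell/\lambda_*\le T\},\qquad\text{so that}\quad|\Gamma|\le1+\log_2T.
\]
For $\ell\in\Gamma$, apply the induction hypothesis at $\pm\delta_\ell$, with $T^2$ in place of $R$. Let $\overline D_\ell$ be the average of the two resulting densities with respect to $Q^{r-1}_0$. Since $\lambda_\ell/T^2\le\lambda_*$,
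\begin{equation}\label{eq:dbar}
\E_0\overline D_\ell^2\le e^{\lambda_\ell/T^2}\le\sqrt n,\qquad\Var_0(\overline D_\ell)\le\sqrt n\,\lambda_\ell/T^2.
\end{equation}
To ensure positivity, we truncate at $M=n^r/\delta_n$. Define
\begin{gather*}
Y_\ell=\min\{\overline D_\ell,M\}-\E_0\min\{\overline D_\ell,M\},\\
\overline Y=\sum_{\ell\notin\Gamma}c_\ell(D_\ell-1)+\sum_{\ell\in\Gamma}c_\ell Y_\ell.
\end{gather*}
We have $|Y_\ell|\le M$ and $M\ge1$, while $|\theta|c_\ell M\le1/(2n)$ by the choice of $\tau_r$. Hence $p+\theta\overline Y\ge0$. Since $\E_0\overline Y=0$, this function is a probability density. Let $\overline Q_\theta$ be the product of these laws over the blocks.

Truncation does not increase variance. For $\ell\in\Gamma$, the bound $p\ge1/2$ and \eqref{eq:dbar} therefore give $c_\ell\|Y_\ell\|_*\le\sqrt{8I}\,n^{-3/4}/T\le\beta/T$. Using \eqref{eq:envelope} for the other scales,
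\[
\|\overline Y\|_*\le\frac{4\beta}{\sqrt T}+\frac{\beta(1+\log_2T)}T\le\frac{8\beta}{\sqrt T}=\sqrt{\frac{\rho^r|S_i|}R}.
\]
The left side of \eqref{eq:chi} is the product over blocks of $1+\theta^2\|\overline Y\|_*^2$, so \eqref{eq:chi} follows.

Now let $g$ be a $w$-Lipschitz function of the block. After subtracting a constant, $|g|\le W_i$. For $\ell\in\Gamma$, the induction hypothesis gives
\[
|\E_0[g(D_\ell-\overline D_\ell)]|\le K_{r-1}\,\delta_\ell W_i\big(\log(2T^2)/n\big)^{r-1}.
\]
The inequality $(y-M)_+\le y^2/(4M)$ and \eqref{eq:dbar} give
\[
|\E_0[g(\overline D_\ell-1-Y_\ell)]|\le2W_i\,\E_0(\overline D_\ell-M)_+\le\frac{W_i\sqrt n}{2M}\le\frac{\delta_\ell W_i}{n^{r-1}}.
\]
Multiply by $|\theta|c_\ell$ and sum over $\Gamma$. The distance between the block laws with densities $p+\theta Y$ and $p+\theta\overline Y$ is then at most
\[
\frac{2|\theta|W_i}{n^r}\,(1+\log_2T)\Big(K_{r-1}\big(\log(2T^2)\big)^{r-1}+1\Big).
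\]
Since $T=4R$ and $\sum_iW_i=\|w\|_1$, subadditivity proves \eqref{eq:dw}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\[
R_0=\tfrac12\exp\big(n(4K_LV)^{-1/L}\big),\qquad R=\max\{1,R_0\},\qquad\theta=\sqrt{\frac R{\rho^LN}}.
\]
Each of $\log R$, $\log(1/\rho)$, and $\log(1/\tau_L)$ is at most $n$ times a constant depending on $L$. Hence $\theta^2/\tau_L^2\le e^{Cn}/N$ for some $C=C(L)$. Choose $n=\lfloor C^{-1}\log N\rfloor$, so that $\theta\le\tau_L$. We may assume that $N$ is large enough for $n\ge2$. The finitely many smaller values follow from the case $V=\infty$ at a larger $N$, on reducing $c_L$.

Choose $m$ with $(L+1)/\sqrt m\le\theta/32$, and set
\[
f=h_L/2\in\calF_L,\qquad P=\tfrac12(Q^L_0+Q^L_\theta).
\]
Let $g$ and $w$ be as in the theorem, let $S$ be the support of $w$, and put $\eta=\sqrt2\,\|f-g\|_{L^2(P)}+\theta/32$. By \eqref{eq:concentrate},
\[
\|g\|_{L^2(Q^L_0)}\le\eta,\qquad\|g-\theta/2\|_{L^2(Q^L_\theta)}\le\eta.
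\]
There is a law $\overline Q$ on $\{-1,1\}^S$ with $\chi^2(\overline Q\,\|\,Q^L_0)\le e-1$ and $d_w(Q^L_\theta,\overline Q)\le\theta/4$. If $R_0\ge1$, it is given by Lemma~\ref{lmm:transport}. Otherwise take the marginal of $Q^L_\theta$ and use Lemma~\ref{lmm:info}. By the Cauchy--Schwarz inequality,
\[
\frac\theta2-\eta\le\E_{Q^L_\theta}\,g\le\frac\theta4+\E_{\overline Q}\,g\le\frac\theta4+\sqrt e\,\eta.
\]
Thus $\eta\ge\theta/16$, and so $\|f-g\|_{L^2(P)}\ge\theta/50$. Substituting the values of $\rho$, $R$, and $n$ gives the stated bound.
\end{proof}

\begin{remark}
We may take $m$ to be at most a constant multiple of $N$, so the worst case already occurs in dimension $d=O(N^{L+1})$. The factor $\log\log N$ has the same origin in both theorems. A unit must be sampled about $\log n$ times more heavily than its scale suggests, so that the common value $0$ is not mistaken for a value that has probability about $1/n$.
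\end{remark}

\section{Exact rates with one hidden layer}\label{sec:shallow}

We now use the normalization of \cite{KB}. The targets are
\begin{equation}\label{eq:integral}
f(x)=\int\eta(t,a)\,(a\cdot x-t)_+^{s-1}\,d\Pi(t,a),\qquad s\in\{2,3\},
\end{equation}
where $|\eta|\le1$ and $\Pi$ is a probability measure on $[0,1]\times\{a:\|a\|_1=1\}$. The approximants are
\begin{equation}\label{eq:shallow}
g(x)=b_0+\sum_{k\ge1}b_k(a_k\cdot x-t_k)_+^{s-1},\qquad\|a_k\|_1=1,\qquad\sum_k\|a_k\|_0\le N,
\end{equation}
with real $t_k$. For $s=2$, let $e(N,V)$ be the supremum, over $d$, $P$, and $f$, of the $L^2(P)$ distance from $f$ to the functions \eqref{eq:shallow} with $\sum_{k\ge1}|b_k|\le V$.

\begin{theorem}\label{thm:stairs}
Let $J\ge1$ be an integer and $2J-1\le V<2J+1$. There are positive constants $c_V$ and $C_V$ such that, for all $N\ge2$,
\[
c_V\,N^{-J/(2J+2)}\le e(N,V)\le C_V\,N^{-J/(2J+2)}.
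\]
\end{theorem}

\begin{theorem}\label{thm:nolog}
Suppose $f$ has the form \eqref{eq:integral} and that one of the following holds:
\begin{itemize}
\item[(a)] $s=3$;
\item[(b)] $s=2$, and under $\Pi$ the threshold $t$ is uniform and independent of $a$;
\item[(c)] $s=2$, and $P$ is a product measure.
\end{itemize}
Then for every $N\ge1$ there is $g$ of the form \eqref{eq:shallow} with $\|f-g\|_{L^2(P)}\le CN^{-1/2}$, where $C$ is universal. In each case this order is optimal, even for uniform $P$.
\end{theorem}

\begin{remark}
The upper bound in Theorem~\ref{thm:stairs} for $J=1$ is the ReLU case of \cite[Theorem 5]{KB}. Its exponent $1/4$ cannot be improved until the outer norm is tripled. The exponent then jumps to $1/3$, and later to $3/8$ at $V=5$, to $2/5$ at $V=7$, and so on.
\end{remark}

\begin{remark}
Suppose $f(x)=\int e^{i\omega\cdot x}\hat f(\omega)d\omega$ and $v_{f,2}=\int\|\omega\|_1^2|\hat f(\omega)|d\omega$ is finite. By \cite[proof of Theorem 2 and Remark 2]{KB}, the function $f-f(0)-x\cdot\nabla f(0)$ is $2v_{f,2}$ times a function satisfying (b). Up to this affine term, the spectral class therefore has error $O(v_{f,2}N^{-1/2})$ for every $P$, where $N$ counts weights rather than units.
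\end{remark}

Both proofs use the inner sampling step of \cite{KB}. Given $a$, draw the signed basis vector $\mathrm{sgn}(a(j))e_j$ with probability $|a(j)|$, and let $a^{[k]}$ be the average of $k$ independent draws. Then $\|a^{[k]}\|_1=1$, $\|a^{[k]}\|_0\le k$, and $\E(a^{[k]}\cdot x-a\cdot x)^2\le1/k$ on $D$.

\begin{proof}[Proof of Theorem~\ref{thm:stairs}]
\noindent\textbf{Upper bound.} We may assume $N\ge2J$. Let $R=\lfloor(N/(2J))^{1/(J+1)}\rfloor$. Draw $(t,a)$ from $\Pi$, and put
\[
U_0=0,\qquad U_j=\eta(t,a)\,(a^{[R^j]}\cdot x-t)_+\quad(1\le j\le J).
\]
Then $\E(U_j-U_{j-1})^2\le4R^{1-j}$ and $|\E U_J-f|\le R^{-J/2}$. Let $g$ be the sum over $j$ of the average of $R^{J+1-j}$ copies of $U_j-U_{j-1}$, all independent. Its outer norm is at most $2J-1$, and it has at most $2JR^{J+1}\le N$ nonzero inner weights. At every $x$, $\E(g-f)^2\le(4J+1)R^{-J}$. Some realization thus attains the bound.

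\medskip
\noindent\textbf{Lower bound.} Here $C$ denotes constants depending only on $J$. Put $R=N^{1/(J+1)}$ and $\delta_j=R^{-j/2}/2$ for $0\le j\le J$. Fix a continuously differentiable density $\pi$, supported on $[\frac1{8J+8},\frac1{4J+4}]$, with finite Fisher information; one arch of a squared sine will do.

Draw $p_0,\dots,p_J$ independently from $\pi$. Given $p$, draw independent $z_1,\dots,z_m$, each equal to $\delta_j$ with probability $p_j$, to $-\delta_j$ with probability $p_j$, and to $0$ otherwise. Let $P$ be the law of the $m^2$ coordinates $x(i,l)=z_i+\zeta_{il}$, where the $\zeta_{il}$ are further independent variables, uniform on $[-\frac12,\frac12]$. The target
\[
f(x)=\frac1m\sum_{i=1}^m\Big(\frac1m\sum_{l=1}^mx(i,l)\Big)_+
\]
is within $2/\sqrt m$ of $F(p)=\sum_jp_j\delta_j$ in $L^2$. Let $\alpha\in(0,1)$, and choose $m$ with $2/\sqrt m\le\alpha^2\delta_J$. Suppose that an admissible $g$ has error at most $\alpha^2\delta_J$, so that $\|g-F\|_2\le2\alpha^2\delta_J$. We show that this is impossible when $\alpha$ is small in terms of $V$.

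The score of $z_i$ with respect to $p_j$ is
\[
\psi_{ij}=\frac{\indc\{|z_i|=\delta_j\}}{p_j}-\frac{2\cdot\indc\{z_i=0\}}{1-2(p_0+\dots+p_J)}.
\]
Set $\gamma_{ij}=\E[g\psi_{ij}]/\delta_j$. Given $p$, the scores are centered, bounded by $C$, and independent across $i$. By the Cauchy--Schwarz inequality applied to $g-F$, every set $I$ of blocks satisfies
\begin{equation}\label{eq:few}
\Big|\sum_{i\in I}\gamma_{ij}\Big|\le C\alpha^2\sqrt{|I|\,R^{j-J}}.
\end{equation}
Next let $G(p)=\E[g\mid p]$. Then $\partial_jG=\E[g\sum_i\psi_{ij}\mid p]$ and $\partial_jF=\delta_j$. Integration by parts, as in the van Trees inequality \cite{GL}, gives
\begin{equation}\label{eq:total}
\Big|\sum_{i=1}^m\gamma_{ij}-1\Big|=\frac1{\delta_j}\Big|\E\Big[(G-F)\frac{\pi'(p_j)}{\pi(p_j)}\Big]\Big|\le C\alpha^2.
\end{equation}

Now $\delta_j\gamma_{ij}$ is the expected second difference of $g$ as $z_i$ takes the values $-\delta_j,0,\delta_j$. Put $w_{ki}=\sum_la_k(i,l)$, and let $Y_{ki}$ be $a_k\cdot x-t_k$ with $z_i$ set to zero. The identity $(y+u)_++(y-u)_+-2(y)_+=(|u|-|y|)_+$ shows that
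\begin{equation}\label{eq:tent}
\gamma_{ij}=\sum_{k:\,w_{ki}\ne0}b_k|w_{ki}|\,T_{kij},\qquad T_{kij}=\E\Big(1-\frac{|Y_{ki}|}{|w_{ki}|\delta_j}\Big)_+.
\end{equation}
Each $T_{kij}$ lies in $[0,1]$ and is nonincreasing in $j$. Also $\sum_{k,i}|b_k||w_{ki}|\le V$.

Let $N_i$ be the number of coordinates of block $i$ used by $g$, so that $\sum_iN_i\le N$ and $|w_{ki}|\le\sqrt{N_i}\,\|a_k\|_2$. By Ball's theorem \cite{Ball}, every hyperplane section of a cube of side one has volume at most $\sqrt2$. Conditioning on the $z$'s, we see that $Y_{ki}$ has density at most $\sqrt2/\|a_k\|_2$. Hence
\begin{equation}\label{eq:blur}
T_{kij}\le\sqrt{2N_i}\,\delta_j.
\end{equation}

Let $I_0$ be the set of all blocks, let $I_j=\{i:N_i\ge\alpha^2R^j\}$ for $1\le j\le J+1$, and put $\Gamma_j=I_j\setminus I_{j+1}$ for $0\le j\le J$. Since $|I_{j+1}|\le R^{J-j}/\alpha^2$, \eqref{eq:few} shows that the sum of $\gamma_{ij}$ over any subset of $I_{j+1}$ is at most $C\alpha$ in magnitude. By \eqref{eq:tent} and \eqref{eq:blur}, the same holds for the sum over the complement of $I_j$. Together with \eqref{eq:total}, this gives
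\[
\sum_{i\in\Gamma_j}\gamma_{ij}\ge1-C\alpha\quad(j\ge0),\qquad\Big|\sum_{i\in\Gamma_j}\gamma_{i,j-1}\Big|\le C\alpha\quad(j\ge1).
\]
Let $V_j=\sum_{i\in\Gamma_j}\sum_k|b_k||w_{ki}|$. Then $V_0\ge1-C\alpha$ by \eqref{eq:tent}. For $j\ge1$, monotonicity gives $|2T_{kij}-T_{k,i,j-1}|\le1$, and so
\[
V_j\ge\sum_{i\in\Gamma_j}(2\gamma_{ij}-\gamma_{i,j-1})\ge2-C\alpha.
\]
The sets $\Gamma_j$ are disjoint, so $V\ge\sum_jV_j\ge2J+1-C\alpha$. This contradicts $V<2J+1$ for small $\alpha$. Therefore $e(N,V)\ge\alpha^2\delta_J=\frac12\alpha^2N^{-J/(2J+2)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nolog}]
Let $\|\cdot\|$ be the $L^2(P)$ norm. In each case we will write $f=\sum_{\ell\ge0}\E G_\ell$, where $G_\ell$ is a random ridge combination with at most $n_\ell=2^{\ell+1}$ nonzero inner weights, and where $\sum_\ell\sqrt{n_\ell}\,\E\|G_\ell\|\le A$ for a universal constant $A$.

Such a series suffices, by a variant of randomized multilevel sampling \cite{RG}. For each $\ell$ independently, draw a Poisson process whose intensity with respect to the law of $G_\ell$ is $\nu_\ell(G)=N\|G\|/(3A\sqrt{n_\ell})$. Let $g$ be the sum of $G/\nu_\ell(G)$ over all the points. The expected number of nonzero inner weights is at most $N/3$. Moreover, $\E g=f$ and $\E\|g-f\|^2\le3A^2/N$. By Markov's inequality, some realization has at most $N$ such weights and error at most $3A/\sqrt N$. Homogeneity allows us to normalize its inner vectors.

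\medskip
\noindent\textbf{Cases (a) and (b).} These follow from the usual antithetic calculations \cite{BHR,Giles15}. Let $\phi(z)=(z)_+^{s-1}$, draw $(t,a)$ from $\Pi$, and put $G_0=\eta\,\phi(a^{[1]}\cdot x-t)$. For $\ell\ge1$, take conditionally independent copies $a'$ and $a''$ of $a^{[2^{\ell-1}]}$. With $y=(a'+a'')\cdot x/2-t$ and $\Delta=(a'-a'')\cdot x/2$, put
\[
G_\ell=\eta\,\big[\phi(y)-\tfrac12\phi(y+\Delta)-\tfrac12\phi(y-\Delta)\big].
\]
The means telescope and converge uniformly to $f$. Given $a$, the variable $\Delta$ is an average of $2^{\ell-1}$ independent centered variables bounded by one, so $\E\Delta^4\le3\cdot4^{1-\ell}$.

In case (a), $|G_\ell|\le\Delta^2$, and hence $\E\|G_\ell\|=O(2^{-\ell})$. In case (b), $|G_\ell|\le\frac12(|\Delta|-|y|)_+$. Integrating first over $t$ gives $\E G_\ell^2\le\E|\Delta|^3/6$, and hence $\E\|G_\ell\|=O(2^{-3\ell/4})$. Both bounds are summable against $\sqrt{n_\ell}$.

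\medskip
\noindent\textbf{Case (c).} Given $(t,a)$, order the coordinates so that $|a(1)|\ge|a(2)|\ge\cdots$, with $a(j)=0$ for $j>d$. Let $y_\ell$ be $a\cdot x-t$ with every $x(j)$, $j>2^\ell$, replaced by its mean under $P$. Put $G_0=\eta\,(y_0)_+$ and $G_\ell=\eta\,[(y_\ell)_+-(y_{\ell-1})_+]$. Independence of the coordinates gives $\|G_\ell\|\le2^{(\ell-1)/2}|a(2^{\ell-1})|$ for $\ell\ge1$. Therefore
\[
\sum_{\ell\ge1}\sqrt{n_\ell}\,\|G_\ell\|\le2\sum_{i\ge0}2^i|a(2^i)|\le4\|a\|_1=4.
\]

\medskip
\noindent\textbf{Optimality.} Take $d=2N$, uniform $P$, and $f(x)=d^{-1}\sum_j\psi(x(j))$, where $\psi(z)$ is $(z)_+^2$, $\int_0^1(z-t)_+dt$, or $(z)_+$ in the three cases. Conditionally on any $N$ coordinates, $f$ has variance $\Var[\psi(x(1))]/(4N)$. No function of those coordinates has smaller mean squared error.
\end{proof}

\end{document}
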